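\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\newtheorem{Theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rk}{Remark}
\newcommand{\sd}{\Sigma\Delta}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries On the number of chirps in a restricted isometry,\\ and one-stage $\sd$ recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressed sensing (CS) recovers sparse signals from few linear measurements, and chirps are a standard source of structured measurement matrices. When the measurements are quantized by a $\sd$ scheme and decoded in one stage, the error bound depends on how many initial rows of the matrix are needed to obtain a restricted isometry. Arian and Y\i lmaz reduced this number for one chirp matrix by removing columns. We ask how small it can be over all choices of $n$ chirps, and show that for sparsity $k$ the answer is $(nk^2)^{1/3}$, up to absolute constants. Equivalently, the largest restricted isometry of order $2k$ made of chirps of length $\ell$ has about $\ell^3/k^2$ columns, for every $k\le \ell/2$. For phases of degree $d$ the answer is $k(\ell/k)^{d(d+1)/2}$, up to a factor $\ell^{o(1)}$. The main step is a selection theorem for random vectors that loses no logarithm. It also yields chirp matrices that admit one-stage recovery with no unitary transform in front of the quantizer.

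\medskip
\noindent Index Terms--compressed sensing, chirp matrices, restricted isometry property, $\sd$ quantization, discrete Fourier restriction
\end{abstract}

\section{Introduction}

Compressed sensing (CS) rests on the fact that a signal with few significant coefficients is determined by a small number of linear measurements. Matrices with independent entries give the best guarantees, but a device is often limited to particular waveforms, and it must round what it measures to finitely many bits. It is therefore useful to know what a given family of waveforms can achieve at best. We study this question for chirps.

A vector $x\in\CC^n$ is $k$-sparse if it has at most $k$ non-zero entries, and $\sigma_k(x)$ denotes the $\ell_1$ distance from $x$ to the $k$-sparse vectors. The restricted isometry (RIP) constant $\delta_k$ of a matrix $\Phi$ is the least number such that
$$\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\delta_k\|x\|_2^2\qquad\text{for all $k$-sparse }x.$$
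If the columns have unit norm and coherence $\mu$, Gershgorin's theorem gives $\delta_k\le(k-1)\mu$. We write $e(z)=e^{2\pi iz}$ and $\TT=\mathbb{R}/\mathbb{Z}$. Inner products are linear in the first argument, and $f\asymp g$ means that $f/g$ lies between two positive absolute constants.

\subsection{Chirp matrices for CS}
For a prime $p$, the chirp sensing matrix of Applebaum et al.\ \cite{AHSC} has the $p^2$ columns $\big(e((at^2+bt)/p)\big)_{0\le t<p}$. Its coherence is $p^{-1/2}$, which gives the RIP for $k$ up to a multiple of $\sqrt p$. Statistical versions of the RIP hold at larger sparsity \cite{CHJ}. Bourgain et al.\ \cite{BDFKK} found an explicit set of $p^{1+c}$ of these columns with the RIP of order $p^{1/2+c}$, for a very small $c>0$. K\"ummerle and Mixon \cite{KM} recently reached the exponent $2/3$ explicitly, using a different family of vectors.

Chirps entered quantized CS through $\sd$ schemes. These were analyzed for Gaussian measurements in \cite{GLPSY}, given a one-stage decoder in \cite{SWY}, and extended to structured random matrices in, for example, \cite{HS}. Arian and Y\i lmaz \cite{AY} showed that, after a unitary transform, the one-stage decoder works for any matrix whose \emph{first $\ell$ rows} satisfy the RIP. They observed that the full chirp sensing matrix fails this test for $\ell=p^{1-c}$. They then kept $p\lfloor\sqrt p\rfloor$ of its columns and proved that $\ell=\lfloor k\sqrt p\log p\rfloor$ suffices \cite[Theorem 7]{AY}.

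Each of these works analyzes a particular set of chirps. To our knowledge, the best possible set has not been considered.

\subsection{Matrices with independent columns}
One may also choose the chirps at random. Their marginals are heavy-tailed, with tails that can be as large as $u^{-6}$. Gu\'edon et al.\ \cite[Theorem 3.1]{GLPT} proved the RIP for independent real columns of length $\ell$ with polynomial tails. At tail exponent $6$, their theorem allows about $\ell(\ell/k)^{1/2}$ columns, whereas we will need $\ell(\ell/k)^2$. Independent sampling alone cannot give this in general: once $n$ is much larger than $\ell^{3/2}$, two of $n$ random chirps nearly coincide. Tikhomirov \cite{Tik} met a related difficulty in covariance estimation and handled it by colouring the sample. We will instead discard the columns that fail a simple test.

\section{Property (P1) for chirp matrices}

For $\alpha\in\TT^d$ put $P_\alpha(t)=\alpha_1t+\dots+\alpha_dt^d$. A \emph{chirp matrix of degree $d$} is an $m\times n$ matrix $\Psi$ whose columns have the form $\psi_\alpha=(e(P_\alpha(t)))_{0\le t<m}$. When no degree is mentioned, $d=2$. The following property was isolated in \cite{AY}.

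\smallskip
\noindent\textbf{Property (P1).} The matrix $\Psi$ has (P1) of order $(k,\ell)$ if its first $\ell$ rows, divided by $\sqrt\ell$, form a matrix with $\delta_{2k}<1/9$.
\smallskip

Under (P1), the quantization term in the error bound of \cite[Theorem 1]{AY} for a scheme of order $r$ is proportional to $(m/\ell)^{-r+1/2}$. So one wants $\ell$ small for given $n$ and $k$, or equivalently $n$ large for given $k$ and $\ell$.

\begin{defi}
For $1\le k\le\ell/2$, let $N_d(k,\ell)$ be the largest number of columns of a chirp matrix of degree $d$ that has (P1) of order $(k,\ell)$. We write $\kappa=d(d+1)/2$.
\end{defi}

\begin{Theor}\label{main}
(a) There are absolute constants $c,C>0$ such that, for all $1\le k\le\ell/2$,
$$c\,\frac{\ell^3}{k^2}\le N_2(k,\ell)\le C\,\frac{\ell^3}{k^2}.$$
(b) For each $d\ge3$, uniformly in $1\le k\le\ell/2$ as $\ell\to\infty$,
$$\ell^{-o(1)}\,k\Big(\frac{\ell}{k}\Big)^{\kappa}\le N_d(k,\ell)\le C_d\,k\Big(\frac{\ell}{k}\Big)^{\kappa}.$$
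\end{Theor}

If $n\ge2k$, then (P1) forces $\ell\ge2k$ by linear independence. Hence part (a) can be restated as follows.

\begin{cor}\label{prefix}
For $n\ge2k$, the least $\ell$ for which some chirp matrix with $n$ columns has (P1) of order $(k,\ell)$ satisfies $\ell\asymp(nk^2)^{1/3}$.
\end{cor}

\begin{rk}
With $n=\ell^a$ chirps and $1<a<3$, the best sparsity is $k\asymp\ell^{(3-a)/2}$. For $a\ge2$ we attain it with an explicit matrix and Gershgorin's theorem, so in that range no finer method gains more than a constant. For $a<2$ the optimum lies beyond the square-root bottleneck, and our construction is random.
\end{rk}

The random construction uses discrete restriction estimates, whose study goes back to Bourgain \cite{Bou93}. Let $K_d(\ell)\ge1$ be the least constant such that
\begin{equation}\label{weak}
\Big|\Big\{\alpha\in\TT^d:\ \Big|\sum_{t=0}^{\ell-1}v_t\,e(P_\alpha(t))\Big|>u\Big\}\Big|\le K_d(\ell)\,u^{-2\kappa}
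\qquad\text{for all }u>0,\ \|v\|_2=1.
\end{equation}

\begin{Theor}\label{restr}
(a) \cite{DFGGL} $K_2(\ell)$ is bounded by an absolute constant $K$.

(b) \cite{BDG,Woo} $K_d(\ell)\le\ell^{o(1)}$ for each fixed $d$.
\end{Theor}

Part (b) follows from the $L^{2\kappa}$ estimate for the moment curve by Chebyshev's inequality. Part (a) is the recent weak $L^6$ Strichartz estimate of Deng, Fan, Guo, Guo and Luo. In Theorem \ref{main}(a) it is used only for the lower bound when $k\gtrsim\sqrt\ell$. The earlier estimate of \cite{GLY} would give that bound up to a factor $\log^{13}\ell$.

\subsection{An obstruction for every choice of chirps}
Let $\varphi_\alpha=\ell^{-1/2}(e(P_\alpha(t)))_{0\le t<\ell}$. The upper bounds come from averaging over translates and testing on a short interval, as in Knapp's example in restriction theory.

\begin{prop}\label{upper}
Suppose that $n$ vectors of the form $\varphi_\alpha$, $\alpha\in\TT^d$, satisfy $\delta_s<1$.

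(a) For every unit vector $v$, the set $E_v=\{\alpha:|\ip{\varphi_\alpha}{v}|^2\ge2/s\}$ has measure at most $s/n$.

(b) If $8\le s\le\ell$, then $n\le(3d)^d\,s\,(9\ell/s)^\kappa$.
\end{prop}

\begin{proof}
Adding the same $\alpha'$ to all $n$ parameters multiplies the matrix on the left by a diagonal unitary, so it preserves $\delta_s$. If $s$ of the shifted parameters were in $E_v$, the corresponding submatrix would have squared norm at least $2$, which is impossible. Integrating over $\alpha'\in\TT^d$ gives $n|E_v|\le s$.

For (b), let $h=\lceil8\ell/s\rceil\le\min\{\ell,9\ell/s\}$, and let $v$ be the normalized indicator of $\{0,\dots,h-1\}$. If $|\alpha_i|\le1/(6dh^i)$ for all $i$, then $\re e(P_\alpha(t))\ge1/2$ for $0\le t<h$. Hence $|\ip{\varphi_\alpha}{v}|^2\ge h/(4\ell)\ge2/s$. Thus $|E_v|\ge(3d)^{-d}h^{-\kappa}$, and we apply (a).
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
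For $k\ge4$ take $s=2k$. For $k\le3$, (P1) makes the coherence less than $1/9$, so $\delta_8<1$. If $\ell\ge8$ take $s=8$. If $\ell<8$, then $n<8$ by linear independence.
\end{proof}

\begin{rk}\label{converse}
The lower bounds in Theorem \ref{main} in turn imply Theorem \ref{restr}. Indeed, suppose that $N_d(k,\ell)\ge k(\ell/k)^\kappa/Q$ for all $k$, where $Q\ge1$. For $2\le u<\sqrt\ell$, apply Proposition \ref{upper}(a) with $s=2k$ and $k=\lceil\ell/u^2\rceil$. This bounds the measure in \eqref{weak} by $2Q(2/u^2)^\kappa$. Other values of $u$ are trivial, so $K_d(\ell)\le C_dQ$. In particular, any proof of Theorem \ref{main}(b) also proves the main conjecture in Vinogradov's mean value theorem.
\end{rk}

\section{Two constructions}

\subsection{Approach 1: Using rational chirp rates}
For small $k$ it is enough to adjust the parameters in the construction of \cite{AY} and to use a sharper exponential sum estimate.

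\begin{prop}\label{explicit}
There are absolute constants $c_0,c>0$ such that, for $1\le k\le c_0\sqrt\ell$, an explicit chirp matrix with at least $c\ell^3/k^2$ columns has (P1) of order $(k,\ell)$.
\end{prop}

The estimate we need is the Hardy--Littlewood bound for quadratic sums (see \cite{FJK}). There is an absolute $C_0\ge1$ such that, for coprime $a,p$ and all real $\xi$,
$$\Big|\sum_{t=0}^{\ell-1}e(at^2/p+\xi t)\Big|\le C_0\Big(\frac{\ell}{\sqrt p}+\sqrt p\Big).$$

\begin{proof}[Proof of Proposition \ref{explicit}]
Let $p_0=(\ell/(40C_0k))^2$. If $c_0$ is small then $p_0\ge2\ell$, and we can pick a prime $p\in[p_0/2,p_0]$. Take the $p\ell$ parameters $\alpha=(b/\ell,a/p)$ with $0\le a<p$ and $0\le b<\ell$. Two of the vectors $\varphi_\alpha$ with the same $a$ are orthogonal. Since $p\ge\ell$, two with different $a$ have inner product at most $2C_0\sqrt p/\ell\le1/(20k)$ in modulus. Hence $\delta_{2k}\le1/10$.
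\end{proof}

\subsection{Approach 2: Sampling at random and discarding}
Fix $\beta\ge4$ and put $\gamma=1/2-1/\beta\ge1/4$. For a vector $h$ and an integer $a\ge1$, let $\|h\|_{(a)}$ be the Euclidean norm of its $a$ largest entries in modulus (all of them, if there are fewer than $a$). In this subsection $C$ denotes constants that depend only on $\beta$.

\begin{Theor}\label{select}
For every $\delta_*\in(0,1)$ there is $\eps=\eps(\beta,\delta_*)\in(0,1)$ with the following property. Let $X_1,\dots,X_n$ be independent copies of a random unit vector $X\in\CC^\ell$, let $k\ge(\eps^{-1}\log4n)^{48}$ be an integer, and suppose that
\begin{equation}\label{tail}
n\,\PP\Big(|\ip{X}{v}|>\frac{u}{\sqrt k}\Big)\le k\Big(\frac{\eps}{8u}\Big)^\beta\qquad\text{for all }u>0,\ \|v\|_2=1.
\end{equation}
Let $J$ be the set of indices $i$ for which $h=(\ip{X_j}{X_i})_{j\ne i}$ satisfies
\begin{equation}\label{test}
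\|h\|_{(a)}\le\eps\,(a/k)^\gamma\qquad\text{for all }a\ge1.
\end{equation}
Then, with probability at least $3/4$, $|J|\ge n/2$ and the matrix with columns $(X_i)_{i\in J}$ has $\delta_k\le\delta_*$.
\end{Theor}

\begin{rk}
The test \eqref{test} only requires sorting the rows of the Gram matrix. Condition \eqref{tail} concerns one direction $v$ at a time, and the difficulty is to control all sparse combinations of the $X_j$ at once. A union bound over supports costs $k\log(n/k)$, while \eqref{tail} pays only for a multiple of $k$. In this respect the problem resembles Bourgain's $\Lambda(p)$ theorem \cite{Bou89}. The logarithm is removed in Lemma \ref{entropy}, which is the new step. The decoupling identity in the proof is from \cite{BT}, and the recursion that halves the sparsity follows \cite{GLPT,Tik}.
\end{rk}

We need three lemmas. Let $\mathcal P$ be a family of pairs $(P,Q)$ of disjoint subsets of a finite set $\Omega$. It \emph{shatters} $T\subseteq\Omega$ if for each $T'\subseteq T$ some pair has $T'\subseteq P$ and $T\setminus T'\subseteq Q$. A set $A$ \emph{separates} $(P,Q)$ if $P\subseteq A\subseteq\Omega\setminus Q$. The first lemma and its proof are due to Alon, Hanneke, Holzman and Moran \cite{AHHM}. We repeat the argument because we need the dependence on the ratio $|\Omega|/V$.

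\begin{lem}\label{ahhm}
Let $V>0$, and suppose that $\mathcal P$ shatters no set of size greater than $V$. Then there is a family $\mathcal A$ with
$$\log|\mathcal A|\le6V\log^2(e+|\Omega|/V)$$
such that every pair in $\mathcal P$ is separated by a member of $\mathcal A$. If $V<1$, one set suffices.
\end{lem}

\begin{proof}
For $\mathcal Q\subseteq\mathcal P$ let $\sh(\mathcal Q)$ be the number of sets it shatters, so that $\sh(\mathcal Q)\ge1$ if $\mathcal Q\neq\emptyset$. Given $z\in\Omega$, let $\mathcal Q_1$ and $\mathcal Q_0$ consist of the pairs of $\mathcal Q$ with $z\in P$ and with $z\in Q$, respectively. Neither shatters a set containing $z$. If both shatter $T$, then $\mathcal Q$ shatters $T$ and $T\cup\{z\}$. Hence $\sh(\mathcal Q_0)+\sh(\mathcal Q_1)\le\sh(\mathcal Q)$.

Fix a pair $(P,Q)$, start with $\mathcal Q=\mathcal P$, and visit the points $z$ in a fixed order. Guess ``in'' if $\sh(\mathcal Q_1)\ge\sh(\mathcal Q_0)$, and ``out'' otherwise. A mistake is a guess ``in'' with $z\in Q$, or ``out'' with $z\in P$. After a mistake, reverse the guess and replace $\mathcal Q$ by whichever of $\mathcal Q_0,\mathcal Q_1$ contains $(P,Q)$. Otherwise leave $\mathcal Q$ unchanged. The points finally labelled ``in'' separate $(P,Q)$, and they are determined by the set of mistakes.

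Each mistake at least halves $\sh(\mathcal Q)$. For any $V>0$, at most $\exp(2V\log(e+|\Omega|/V))$ subsets of $\Omega$ have size at most $V$. So there are at most $\log_2\sh(\mathcal P)\le V':=3V\log(e+|\Omega|/V)$ mistakes, and none if $V<1$. Counting the subsets of size at most $V'$ finishes the proof.
\end{proof}

The next lemma is deterministic. For a given $x$, we sort the rows of a matrix by their energy on the support of $x$. There are few rows of high energy, and rows of low energy can only be shattered in small numbers. The sorting is encoded by a short random list of columns, as in Maurey's empirical method (see \cite{RV}).

\begin{lem}\label{entropy}
Let $L\ge\log4n$, let $s\ge L^{12}$ be an integer, let $0<\eta\le1$, and put $\lambda=\eta^{1/4}/\sqrt s$. Let $H$ be a complex matrix with at most $2n$ rows and at most $n$ columns such that
\begin{enumerate}
\item[(a)] every row $h$ has $\|h\|_{(a)}\le\eta(a/s)^\gamma$ for all $a\ge1$;
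\item[(b)] $\sum_i\big(s|H_{ij}|^2-\tau\big)_+\le5\eta^2s\,\tau^{1-\beta/2}$ for every $j$ and every $\tau\in\{1,\frac12,\frac14,\dots\}$.
\end{enumerate}
Then there is a family $\mathcal A$ of sets of rows, with $\log|\mathcal A|\le C(\sqrt\eta\,s+L)$, such that for every $s$-sparse $x$ with $\|x\|_2\le1$ some $A\in\mathcal A$ satisfies
\begin{equation}\label{sandwich}
\{i:\re(Hx)_i>\lambda\}\subseteq A\subseteq\{i:\re(Hx)_i>\lambda/2\}.
\end{equation}
\end{lem}

\begin{proof}
The empty set serves for $x=0$, so let $x\ne0$.

\smallskip\noindent\textbf{Step 1: encoding the row energies.}
Put $w_j=|x_j|^2/\|x\|_2^2$ and $R_i(x)=s\sum_jw_j|H_{ij}|^2$. By (a) with $a=1$,
\begin{equation}\label{entry}
s|H_{ij}|^2\le\rho:=\eta^2\sqrt s.
\end{equation}
Choose an integer $t_0$ so that $\tau_0=2^{-t_0}\in(L^{-4}/2,L^{-4}]$, and let $M=\lceil\rho L/\tau_0\rceil$. For a list $F=(j_1,\dots,j_M)$ of columns, set
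$$R_i^F=\frac sM\big(|H_{ij_1}|^2+\dots+|H_{ij_M}|^2\big).$$
Draw the entries of $F$ independently according to $w$. Since $\EE e^{-Y}\le e^{-\EE Y/2}$ when $0\le Y\le1$, Markov's inequality and \eqref{entry} give
$$\PP\big(R_i^F\le R_i(x)/2-\tau_0\big)\le e^{-M\tau_0/\rho}\le\frac1{4n}.$$
Hence some $F$ satisfies
\begin{equation}\label{type}
R_i(x)\le2R_i^F+2\tau_0\qquad\text{for all }i.
\end{equation}
We then say that $x$ has type $F$. The logarithm of the number of lists is at most
$$ML\le2\eta^2\sqrt s\,L^6+L\le2\eta^2s+L.$$
It therefore suffices to treat the vectors of one fixed type $F$.

\smallskip\noindent\textbf{Step 2: sorting the rows.}
By convexity, (b) remains true with $R_i^F$ in place of $s|H_{ij}|^2$. So at most $5\eta^2s\,\tau^{-\beta/2}$ rows have $R_i^F>2\tau$. Partition the rows into
$$\Omega_*=\{R_i^F>2\},\qquad \Omega_t=\{2^{-t}<R_i^F\le2^{1-t}\}\quad(0\le t<t_0),\qquad\Omega_{t_0}=\{R_i^F\le2^{1-t_0}\}.$$
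These sets depend only on $F$, and
\begin{equation}\label{sizes}
|\Omega_*|\le5\eta^2s,\qquad|\Omega_t|\le5\eta^2s\,2^{(t+1)\beta/2}\quad(0\le t<t_0).
\end{equation}
By \eqref{type}, every $x$ of type $F$ has $R_i(x)\le6\cdot2^{-t}$ for $i\in\Omega_t$ and $0\le t\le t_0$.

\smallskip\noindent\textbf{Step 3: shattered sets.}
On $\Omega_t$ consider the pairs $\big(\{\re(Hx)_i>\lambda\},\{\re(Hx)_i\le\lambda/2\}\big)$, with $x$ of type $F$. Suppose that they shatter a set $T$ of size $V\ge1$. We bound $V$ by averaging over signs, a standard device for linear classes \cite{Gur}.

Define $b_j\ge0$ by $b_j^2=V^{-1}\sum_{i\in T}|H_{ij}|^2$, and number the columns so that $b_1\ge b_2\ge\cdots$. Averaging the square of (a) over $T$ gives $\sum_{j\le a}b_j^2\le\eta^2(a/s)^{2\gamma}$. Consequently
\begin{equation}\label{bj}
\sum_{j\le s}b_j\le\eta\sqrt s,\qquad b_j\le\frac{\eta}{\sqrt s}\Big(\frac sj\Big)^{1/\beta}.
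\end{equation}
Let $(\xi_i)_{i\in T}$ be independent random signs, and put $g_j=(b_j\sqrt V)^{-1}\sum_{i\in T}\xi_iH_{ij}$, with $g_j=0$ if $b_j=0$. Then $\EE|g_j|^2\le1$, and $\EE|g_j|^{4\beta}\le C$ by Khintchine's inequality. By H\"older's inequality, every set $S$ of at most $s$ columns satisfies
$$\sum_{j\in S}b_j|g_j|^2\le G:=\sum_{j\le s}b_j|g_j|^2+s^{1-\frac1{2\beta}}\Big(\sum_{j>s}b_j^{2\beta}|g_j|^{4\beta}\Big)^{\frac1{2\beta}}.$$
Since $\sum_{j>s}(s/j)^2\le s$, \eqref{bj} and Jensen's inequality give $\EE G\le C\eta\sqrt s$.

For every choice of signs there is an $x$ of type $F$ with $\xi_i\big(\re(Hx)_i-3\lambda/4\big)\ge\lambda/4$ for all $i\in T$. By Step 2, this $x$ satisfies
$$\sum_j|x_j|^2b_j\le\Big(\sum_j|x_j|^2b_j^2\Big)^{1/2}\le\Big(\frac{6\cdot2^{-t}}{s}\Big)^{1/2}.$$
Summing over $T$ and applying the Cauchy--Schwarz inequality on the support of $x$, we get
$$\frac{V\lambda}4+\frac{3\lambda}4\sum_{i\in T}\xi_i\le\sqrt V\sum_j|x_j|\,b_j|g_j|\le\sqrt V\Big(\frac{6\cdot2^{-t}}{s}\Big)^{1/4}G^{1/2}.$$
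Taking expectations gives $V\le C2^{-t/2}\eta/\lambda^2$. That is, $V\le V_t:=C2^{-t/2}\sqrt\eta\,s$, where we may take $C\ge1$.

\smallskip\noindent\textbf{Step 4: counting.}
Apply Lemma \ref{ahhm} on each $\Omega_t$ to obtain a family $\mathcal A_t$. For $t<t_0$, \eqref{sizes} gives $\log(e+|\Omega_t|/V_t)\le C(1+t)$. Hence
$$\log|\mathcal A_t|\le C(1+t)^22^{-t/2}\sqrt\eta\,s,$$
and these bounds sum to at most $C\sqrt\eta\,s$. For $t=t_0$, either $V_{t_0}<1$ and one set suffices, or $\log|\mathcal A_{t_0}|\le CV_{t_0}L^2\le C\sqrt\eta\,s$, because $2^{-t_0/2}\le L^{-2}$. Now form all unions of one member of each $\mathcal A_t$ with an arbitrary subset of $\Omega_*$. There are at most $\exp(C\sqrt\eta\,s)$ such unions, and for each $x$ of type $F$ one of them satisfies \eqref{sandwich}.
\end{proof}

We return to the setting of Theorem \ref{select}, with $\eps\in(0,1)$ still to be chosen. Let $\Phi$ have columns $X_1,\dots,X_n$, and put
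$$L=\max\{\log4n,\ 1/\eps\},\qquad\eta_s=\eps(s/k)^\gamma,\qquad\lambda_s=\eta_s^{1/4}/\sqrt s.$$
Then $k\ge L^{48}$, and rescaling \eqref{tail} gives
\begin{equation}\label{tails}
n\,\PP\big(|\ip Xv|>u/\sqrt s\big)\le s\,(\eta_s/u)^\beta\qquad\text{for all }u>0,\ \|v\|_2\le1.
\end{equation}
For $I\subseteq\{1,\dots,n\}$, call a vector $\varphi$ \emph{$I$-regular} if $(\ip{X_j}{\varphi})_{j\in I}$ satisfies \eqref{test}. Let $\mathcal X_s(I)$ be the set of $s$-sparse $x$ supported in $I$ with $\|x\|_2\le1$ and $\|\Phi x\|_2\le1$. Define
$$Z_s(I)=\sup_{x\in\mathcal X_s(I)}\#\big\{i\notin I:\ X_i\text{ is $I$-regular and }|\ip{\Phi x}{X_i}|>2\lambda_s\big\}.$$

\begin{lem}\label{count}
For every fixed $I$ and every integer $s$ with $L^{12}\le s\le k$, we have $\EE Z_s(I)\le C(\sqrt{\eta_s}\,s+L)$.
\end{lem}

\begin{proof}
We use the double sampling argument of Vapnik and Chervonenkis. Condition on $(X_j)_{j\in I}$, and write $\eta=\eta_s$ and $\lambda=\lambda_s$. Let $f_x(\varphi)$ be the indicator that $\varphi$ is $I$-regular and $\re\ip{\Phi x}{\varphi}>\lambda$. Define $f'_x$ in the same way with $\lambda/2$. The set $\mathcal X_s(I)$ is invariant under multiplication by fourth roots of unity, so $Z_s(I)\le4\sup_x\sum_{i\notin I}f_x(X_i)$.

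Let $(X_i')_{i\notin I}$ be new independent copies of $X$. By \eqref{tails}, $\sum_i\EE f'_x(X'_i)\le2^\beta\sqrt\eta\,s$ for each $x$. By Jensen's inequality it is therefore enough to bound the expectation of
$$S=\sup_{x\in\mathcal X_s(I)}\sum_{i\notin I}\big(f_x(X_i)-3f'_x(X_i')\big).$$

Let $H$ have one row $(\ip{X_j}{\varphi})_{j\in I}$ for each $I$-regular vector $\varphi$ in the list of all $X_i,X_i'$ with $i\notin I$. Hypothesis (a) of Lemma \ref{entropy} holds by definition. For fixed $j$ and $\tau$, the sum in (b) has independent terms in $[0,\rho]$ by \eqref{entry}, where a vector that is not regular contributes $0$. By \eqref{tails}, its mean is at most
$$2\int_\tau^\infty s\,\eta^\beta y^{-\beta/2}\,dy\le2\eta^2s\,\tau^{1-\beta/2}.$$
We have $\EE e^Y\le e^{2\EE Y}$ when $0\le Y\le1$. So the sum exceeds $5\eta^2s\,\tau^{1-\beta/2}$ with probability at most $\exp(-\eta^2s\,\tau^{1-\beta/2}/\rho)\le\exp(-\sqrt s/\tau)$. Summing over $j$ and $\tau$, and using $\sqrt s\ge L^6\ge2L$, we see that (b) fails with probability at most $2ne^{-\sqrt s}\le1/n$. As $S\le n$, this event contributes at most $1$ to $\EE S$.

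Now exchange $X_i$ and $X_i'$ with probability $1/2$, independently for each $i$. This preserves the joint law and only permutes the rows of $H$. Fix the vectors before the exchange, assume (b), and take $\mathcal A$ from Lemma \ref{entropy}. By \eqref{sandwich}, after the exchange we have
$$S\le\max_{A\in\mathcal A}S_A,\qquad S_A=\sum_{i\notin I}\Big(\mathbf 1_A(\text{first member of pair }i)-3\cdot\mathbf 1_A(\text{second member of pair }i)\Big).$$
The terms of $S_A$ are independent. Each is identically $0$, identically $-2$, or uniform on $\{1,-3\}$. Since $e^{1/2}+e^{-3/2}<2$, we have $\EE e^{S_A/2}\le1$. Therefore $\EE\max_AS_A\le2\log|\mathcal A|\le C(\sqrt\eta\,s+L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{select}]
We first show that few columns are discarded. Condition on $X_i$, and let $h_1^*\ge h_2^*\ge\cdots$ be the numbers $|\ip{X_j}{X_i}|$, $j\ne i$, in decreasing order. By \eqref{tail} and $\binom na\le(en/a)^a$,
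$$\PP\Big(h_a^*>\frac{\eps}{2\sqrt k}\Big(\frac ka\Big)^{1/\beta}\Big)\le(e\,4^{-\beta})^a.$$
These probabilities sum to less than $1/64$. If none of the events occurs, then $\|h\|_{(a)}^2\le\frac{\eps^2}{8\gamma}(a/k)^{2\gamma}$ for all $a$, and so $i\in J$. By Markov's inequality, $\PP(|J|<n/2)\le1/32$.

Let $\Delta$ be the RIP constant of order $k$ of $(X_i)_{i\in J}$, and put $B=\sqrt{1+\Delta}$. For $s\le k$, let $\theta_s(I)$ be the supremum of $|\ip{\Phi x}{\Phi y}|$ over $s$-sparse $x,y$ of norm at most $1$, supported in $J\cap I$ and in $J\setminus I$ respectively. For such vectors write $x=x'+x''$ and $y=y'+y''$, where $x'$ and $y'$ keep the $\lceil s/2\rceil$ largest entries. Then $\|x''\|_\infty,\|y''\|_\infty\le\sqrt{2/s}$, and
$$\ip{\Phi x}{\Phi y}=\ip{\Phi x'}{\Phi y'}+\ip{\Phi x}{\Phi y''}+\ip{\Phi x''}{\Phi y'}.$$

We have $x/B\in\mathcal X_s(I)$, and $X_i$ is $I$-regular for every $i\in J\setminus I$. So all but at most $Z_s(I)$ of these indices satisfy $|\ip{\Phi x}{X_i}|\le2B\lambda_s$. They contribute at most $2B\lambda_s\|y''\|_1\le2B\eta_s^{1/4}$ to the second term. On the remaining indices $y''$ has norm at most $\sqrt{2Z_s(I)/s}$, and its contribution is at most $B^2$ times this. The third term is treated in the same way with $I^c$ in place of $I$. Hence
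$$\theta_s(I)\le\theta_{\lceil s/2\rceil}(I)+B^2\Big(4\eta_s^{1/4}+\sqrt{2Z_s(I)/s}+\sqrt{2Z_s(I^c)/s}\Big).$$

Start at $s=k$ and iterate until $s<L^{12}$. At that point \eqref{test} with $a=1$ gives $\theta_s(I)\le s\,\eps k^{-1/4}\le\eps$. Thus $\theta_k(I)\le B^2\Gamma(I)$, where $\Gamma(I)$ is $\eps$ plus the sum of the expressions in parentheses. The scales used lie in $[L^{12},k]$, and each is at most $2/3$ of the previous one. So Lemma \ref{count} yields
$$\EE\Gamma(I)\le\eps+C\sum_s\Big(\eta_s^{1/4}+\sqrt{L/s}\Big)\le C\eps^{1/4}.$$

Finally, let $x$ be a $k$-sparse unit vector supported in $J$, and let $x_I$ denote its restriction to $I$. Since the columns have unit norm,
$$\|\Phi x\|_2^2-1=4\cdot2^{-n}\sum_I\ip{\Phi x_I}{\Phi x_{I^c}}.$$
Also $\|x_I\|_2\|x_{I^c}\|_2\le1/2$. Hence $\Delta\le(1+\Delta)\Gamma$, where $\Gamma=2^{1-n}\sum_I\Gamma(I)$ has $\EE\Gamma\le C\eps^{1/4}$. Choose $\eps$ so that this is at most $\delta_*/16$. With probability at least $7/8$ we then have $\Gamma\le\delta_*/2$, which gives $\Delta\le\delta_*$.
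\end{proof}

\subsection*{Implications for chirps}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
Let $X=\varphi_\alpha$ with $\alpha$ uniform on $\TT^d$. Take $\beta=2\kappa$ and $\eps=\eps(\beta,1/10)$, and put
$$k'=\max\big\{2k,\ \lceil(\eps^{-1}\log(4\ell^\kappa))^{48}\rceil\big\},\qquad n_0=\frac{(\eps/8)^{\beta}}{K_d(\ell)}\,k'\Big(\frac\ell{k'}\Big)^\kappa\le\ell^\kappa.$$
By \eqref{weak}, $\PP(|\ip Xv|>u/\sqrt{k'})\le K_d(\ell)(k'/\ell)^\kappa u^{-\beta}$ for every unit vector $v$. So, if $n_0\ge1$, Theorem \ref{select} applies with order $k'$ and $\lfloor n_0\rfloor$ samples. It gives $N_d(k,\ell)\ge n_0/4$, a bound that is trivial when $n_0<1$.

Since $2k\le k'\le k\ell^{o(1)}$, part (b) follows from Theorem \ref{restr}(b). In part (a), Proposition \ref{explicit} covers $k\le c_0\sqrt\ell$. If $k>c_0\sqrt\ell$ and $\ell$ exceeds an absolute constant, then $k'=2k$, and Theorem \ref{restr}(a) gives $n_0\ge c\ell^3/k^2$. The finitely many remaining cases are absorbed in $c$.
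\end{proof}

\begin{rk}\label{modp}
Proposition \ref{upper} applies in particular to the $p\times p^2$ chirp sensing matrix. For $8\le s\le p$, a set of its normalized columns with $\delta_s<1$ has at most $Cp^3/s^2$ members. So no refinement of \cite{BDFKK} that keeps $p^{1+a}$ columns, $0<a\le1$, can pass sparsity $Cp^{1-a/2}$.

In the other direction, for odd $p$ the residues of $t_1+t_2$ and $t_1^2+t_2^2$ determine $\{t_1,t_2\}$. A random normalized column $X$ therefore has $\EE|\ip Xv|^4\le2/p^2$ for unit $v$. For large $p$ and $\sqrt p\le s\le p$, Theorem \ref{select} with $\beta=4$ gives $cp^2/s$ columns with $\delta_s\le1/10$. We do not know the correct order when the parameters are confined to this grid.
\end{rk}

\section{One-stage recovery from $\sd$-quantized chirp measurements}

Corollary \ref{prefix} can be inserted directly into \cite[Theorem 1]{AY}. That theorem measures with $U\Psi$, where $U$ is a unitary matrix built from the quantizer, and the columns of $U\Psi$ are no longer chirps. The constant in Theorem \ref{restr}(a) does not depend on the length of the chirps, and this lets us dispense with $U$.

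Let $D$ be the $m\times m$ matrix with $1$ on the diagonal and $-1$ just below it. Let $y=\Psi x+\nu_0$ with $\|\nu_0\|_\infty\le\zeta$. We quantize the real and imaginary parts of $y$ with a stable $\sd$ scheme of order $r$ and step $\delta$. All we use is that the output $q$ satisfies $\|D^{-r}(y-q)\|_\infty\le C_r\delta$. The decoder of \cite{SWY} is
\begin{equation}\label{decoder}
(\hat x,\hat\nu)\in\arg\min_{(z,\nu)}\|z\|_1\quad\text{s.t.}\quad\|D^{-r}(\Psi z+\nu-q)\|_2\le C_r\delta\sqrt m,\quad\|\nu\|_2\le\zeta\sqrt m.
\end{equation}

\begin{Theor}\label{recovery}
There is an absolute constant $C_1$ with the following property. Let $r\ge1$, let $C_1\log^{48}(8n)\le k\le n$, and let $m\ge\ell:=\lceil C_1(nk^2)^{1/3}\rceil$. Then there is an $m\times n$ chirp matrix $\Psi$ such that, for all $x\in\CC^n$ and all $\nu_0$ and $q$ as above,
$$\|x-\hat x\|_2\le C\Big(\Big(\frac m\ell\Big)^{-r+1/2}\delta+\frac{\sigma_k(x)}{\sqrt k}+\sqrt{\frac m\ell}\,\zeta\Big),$$
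where $C$ depends only on $r$ and $C_r$.
\end{Theor}

We use the following standard consequence of the RIP.

\begin{lem}\label{rnsp}\cite[Theorems 4.25 and 6.13]{FR}
If $\Phi$ has $\delta_{2k}<1/9$ and $\|\hat x\|_1\le\|x\|_1$, then $\|x-\hat x\|_2\le C\|\Phi(x-\hat x)\|_2+C\sigma_k(x)/\sqrt k$ with an absolute constant $C$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{recovery}]
Let the rows of the $\ell\times m$ matrix $W$ be real orthonormal left singular vectors of $D^r$ for its $\ell$ smallest singular values. The matrix $D^r$ differs from its circulant version by a matrix of rank at most $r$, and the circulant version has singular values $|2\sin(\pi j/m)|^r$. Weyl's inequalities, or the bound $\|D^r\|\le2^r$ when $\ell+r>m$, give
\begin{equation}\label{wd}
\|WD^r\|\le\big(\pi(\ell+r)/m\big)^r.
\end{equation}

Let $Y=W\psi_\alpha/\sqrt\ell$ with $\alpha$ uniform on $\TT^2$. Since $W^*$ is an isometry, Theorem \ref{restr}(a) at length $m$ gives $\PP(|\ip Yv|>u)\le K\ell^{-3}u^{-6}$ for unit $v$. The projection $\Pi=W^*W$ has trace $\ell$, so
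$$\|Y\|_2^2-1=\frac1\ell\sum_{t\ne t'}\Pi_{t't}\,e\big(\alpha_1(t-t')+\alpha_2(t^2-t'^2)\big).$$
The frequencies in this sum are distinct. Hence $\EE(\|Y\|_2^2-1)^2\le\|\Pi\|_F^2/\ell^2=1/\ell$. If $C_1\ge800$, the event $|\|Y\|_2^2-1|\le1/20$ has probability at least $1/2$. Condition on this event and put $X=Y/\|Y\|_2$. Then $\PP(|\ip Xv|>u)\le3K\ell^{-3}u^{-6}$.

Apply Theorem \ref{select} with $2n$ samples, order $2k$, $\beta=6$ and $\delta_*=1/20$. Condition \eqref{tail} holds when $\ell^3\ge24K(8/\eps)^6nk^2$, so both hypotheses are met if $C_1$ is large. Take $n$ of the surviving parameters as the columns of $\Psi$. Undoing the normalization, $\Phi=W\Psi/\sqrt\ell$ has $\delta_{2k}\le(21/20)^2-1<1/9$.

We conclude as in \cite{SWY}. The pair $(x,\nu_0)$ is feasible in \eqref{decoder}, so $\|\hat x\|_1\le\|x\|_1$. Moreover $\Psi(x-\hat x)=D^rw+w'$ with $\|w\|_2\le2C_r\delta\sqrt m$ and $\|w'\|_2\le2\zeta\sqrt m$. By \eqref{wd},
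$$\|\Phi(x-\hat x)\|_2\le2C_r\big(\pi(1+r)\big)^r\Big(\frac m\ell\Big)^{-r+1/2}\delta+2\sqrt{\frac m\ell}\,\zeta.$$
Lemma \ref{rnsp} completes the proof.
\end{proof}

\begin{rk}
The matrix $W$ is used only to choose the chirps. It appears in neither the measurement nor the decoder. For $k$ below the stated threshold, one can apply the theorem at the threshold, which multiplies $\ell$ by a power of $\log n$.
\end{rk}

\subsection{Dependence on the number of measurements}
For fixed $n$ and $k$, Theorem \ref{recovery} provides for every $m\ge\ell$ a chirp matrix whose noise-free error on $k$-sparse signals is $O(m^{-r+1/2})$. In \cite{AY} both dimensions are tied to the prime $p$, and this rate is obtained for $p$ in a bounded window \cite[Theorem 6]{AY}.

\subsection{Dependence on the sparsity level}
Take the dimensions used in \cite{AY}, namely $m=p$ and $n=p\lfloor\sqrt p\rfloor$. By Corollary \ref{prefix}, the best value of $\ell$ in (P1) is $\ell\asymp k^{2/3}\sqrt p$, compared with $k\sqrt p\log p$ there. Up to constants, the noise-free error bound improves from
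$$\delta\Big(\frac{k\log p}{\sqrt p}\Big)^{r-1/2}\quad\text{for }k\le\frac{\sqrt p}{\log p}\qquad\text{to}\qquad\delta\Big(\frac{k^{2/3}}{\sqrt p}\Big)^{r-1/2}\quad\text{for }k\le c\,p^{3/4}.$$
No chirp matrix of this size gives a better bound, or a larger range of $k$, through (P1). This optimality concerns (P1) only. We do not claim a lower bound on the error of every decoder.

\section{Conclusion}
We determined, up to absolute constants, how many chirps of length $\ell$ can form a restricted isometry of order $2k$. The answer $\ell^3/k^2$ shows that the shortest prefix in property (P1) has length $\asymp(nk^2)^{1/3}$. For phases of higher degree we found the exact exponents, and in every degree the lower bound turns out to have the full strength of the critical discrete restriction estimate. The same value of $\ell$ is available for one-stage $\sd$ recovery from unmodified chirp measurements.

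Two questions remain open. One is to reach $\ell^3/k^2$ explicitly when $k$ is much larger than $\sqrt\ell$. The other is to close the gap in Remark \ref{modp} for chirps of length $p$ with parameters modulo $p$.

\end{document}
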